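\documentclass[reprint,aps,amsmath,amssymb]{revtex4-1}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Gid}{\Gamma_{\rm id}}
\newcommand{\tG}{\tau_{\rm G}}
\newcommand{\Var}{\mathop{\rm Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Violation of detailed balance removes the slowing down due to particle conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Adding an antisymmetric part to a reversible Markov generator never reduces its spectral gap. Ichiki and Ohzeki, who pointed this out, suggested that the gain can be of order unity even in a large system. We realize such a gain for the Kawasaki dynamics of a lattice gas with boundary reservoirs, whose relaxation time is at least of order $L^2$ in a box of side $L$. For every finite-range interaction, at every temperature and in every dimension $d\ge2$, we construct an antisymmetric part that makes this dynamics as fast as the nonconservative Glauber dynamics, up to logarithmic factors. The state space, the nearest-neighbor moves, the symmetric part, and the Gibbs distribution are unchanged. For the Ising model the dynamical exponent becomes zero in the whole high-temperature phase. Without interaction the relaxation time can be made bounded in $L$ if and only if $d\ge3$.
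\end{abstract}

\maketitle

A Markov chain Monte Carlo (MCMC) simulation that moves particles one lattice spacing at a time is slow even when its target distribution is simple. A density fluctuation of wavelength $L$ has to diffuse away. The Kawasaki dynamics~\cite{Kawasaki} therefore needs at least of order $L^2$ sweeps, and this order is exact at high temperature~\cite{LuYau}. The Glauber dynamics, which creates and removes particles anywhere, then needs only a bounded number of sweeps. At a critical point, too, the two have different exponents $z$ in the law $\tau\sim L^z$ for the relaxation time~\cite{HH}. The standard remedies for slow relaxation, such as cluster updates~\cite{SW} and Fourier acceleration~\cite{Batrouni}, replace the local moves by nonlocal ones.

Another remedy keeps the moves and gives up the detailed balance condition (DBC)~\cite{SuwaTodo,TCV}. Ichiki and Ohzeki~\cite{IO} wrote the generator as $W=S+\Gamma$, with $S$ symmetric and $\Gamma$ antisymmetric, and proved that the second eigenvalues obey ${\rm Re}\,\lambda_2^W\le\lambda_2^S$. From the trace of $S$ they argued that a shift of order unity is allowed in a large system, and they left the design of $\Gamma$ open. The trace bound is indeed attained by linear diffusions, in which slow modes can be coupled to fast ones with unlimited strength~\cite{Hwang,LNP}. In a jump process, however, the rates must be nonnegative, so no entry of $\Gamma$ may exceed that of $S$.

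The gains known for lattice gases are accordingly much smaller. The irreversible perturbations studied in Ref.~\cite{KJZ} act within diffusive scaling. The asymmetric exclusion process on a ring has $z=3/2$~\cite{GwaSpohn}. For its lifted version the Bethe ansatz indicates $z\ge1$, although density correlations decay faster in simulations~\cite{EK}. The established successes of lifting turn diffusive motion into ballistic motion~\cite{DHN,CLP,EL}. To our knowledge, no dynamics with local conservative moves has been shown to have a relaxation time below the ballistic order $L$.

In this paper we show that a suitable $\Gamma$ removes the cost of the conservation law altogether, up to logarithms. The moves stay local, but their rates depend on distant particles. The orientations of certain pairs of sites serve as momenta. We bias the hopping by a Coulomb-like field whose sources are these momenta. Density modes of all wavelengths then oscillate at the same frequency, as in a plasma, and they all inherit the fast damping of the momenta.

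We consider configurations $\eta\in\{0,1\}^\Lambda$ on $\Lambda=\{1,\dots,L\}^d$. The target $\pi$ is the grand-canonical Gibbs distribution of a translation-invariant, finite-valued interaction of range $R\ge1$ in the maximum norm. The temperature is positive, the chemical potential is arbitrary, and the boundary condition is free or fixed. An edge $e$ is a nearest-neighbor pair with at least one site in $\Lambda$. For an inner edge, $\eta^e$ is obtained by exchanging the two occupations. For a boundary edge, it is obtained by flipping the inner site, which represents a reservoir. The Kawasaki generator $S$ makes the transitions $\eta\to\eta^e$, satisfies DBC, and has rates between two positive constants. Operators act on observables, and norms and adjoints refer to $L^2(\pi)$. With $\nabla_ef=f(\eta^e)-f(\eta)$, the form $\cE(f)=-\ip{f}{Sf}$ is comparable to $\sum_e\|\nabla_ef\|^2$. The positive constants $c$ and $C$ depend only on $d$, the parameters of $\pi$, and the bounds on the rates.

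We call $\Gamma$ \emph{admissible} if $\Gamma^\dagger=-\Gamma$, $\Gamma1=0$, and $|\Gamma(\eta,\eta')|\le S(\eta,\eta')$ for $\eta\ne\eta'$. Then $W=S+\Gamma$ is a Markov generator with the same moves, the same stationary distribution, and symmetric part $S$. Its relaxation time $\tau(W)$ is the least $t$ such that $\|e^{tW}f\|\le e^{-1}\|f\|$ for all $f$ of mean zero. One has ${\rm Re}\,\lambda_2^W\le-1/\tau(W)$, and every integrated autocorrelation time is $O(\tau(W))$. Let $\tG\ge1$ be the relaxation time of the heat-bath Glauber dynamics for $\pi$, with rate one at each site.

Our main claim is the following theorem, valid for all sufficiently large $L$.

(a) \emph{For $d\ge2$ there is an admissible $\Gamma$ such that}
\begin{equation}
\tau(S+\Gamma)\le\tG\,[\log(L\tG)]^C.\label{eq:main}
\end{equation}

(b) \emph{For $d\ge3$ and the ideal gas, in which $\pi$ is a product measure, there is an admissible $\Gamma$ with $\tau(S+\Gamma)\le C$.}

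(c) \emph{One always has $\tau(S)\ge cL^2$. For every admissible $\Gamma$, the time $\tau(S+\Gamma)$ is at least $c\sqrt L$ if $d=1$ and at least $c\sqrt{\log L}$ if $d=2$.}

Thus neither restriction on the dimension can be relaxed. The upper bounds rest on two propositions. For a product measure, let $E_U$ be the average over the occupations in a set $U$, and put $n_x=1-E_x$ and $\cN=\sum_xn_x$.

(I) \emph{Consider the ideal gas with $d\ge2$ and $L\ge3$. There is an antisymmetric $\Gid$ with $\Gid1=0$ that connects $\eta$ only to the $\eta^e$ and has entries bounded by $C$. There is also a symmetric $X$ with $X1=0$ such that}
\begin{gather}
\|(1+\cN)^{1/2}X\|\le C,\label{eq:Xnorm}\\
\ip{Xf}{\Gid f}\ge c\Var f-C\cE(f)\quad\text{\emph{for all} }f.\label{eq:pos}
\end{gather}
\emph{For $d=2$, the constants $C$ and $1/c$ in this proposition and its proof may grow as a power of $\log L$.}

(II) \emph{For any interaction and $d\ge2$, there are an admissible $\Gamma$ and a symmetric $X'$ such that, for all $f$ of mean zero,}
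\begin{equation}
\|X'\|\le\kappa,\qquad\ip{X'f}{Wf}\ge\frac{\|f\|^2}{T}-\kappa\cE(f),\label{eq:lyap}
\end{equation}
\emph{where $\kappa$ and $T/\tG$ are at most a power of $\log(L\tG)$.}

We begin with a lemma in the spirit of the modified norm of Dolbeault, Mouhot, and Schmeiser~\cite{DMS}: \emph{Eq.~(\ref{eq:lyap}) implies $\tau(W)\le5\kappa T$.} Indeed, $H=\|f\|^2-\ip{f}{X'f}/2\kappa$ lies between $\|f\|^2/2$ and $3\|f\|^2/2$. Along $\dot f=Wf$,
\[
\dot H=-2\cE(f)-\frac{\ip{X'f}{Wf}}{\kappa}\le-\frac{2H}{3\kappa T}.
\]
Hence $\|e^{tW}f\|^2\le3e^{-2t/3\kappa T}\|f\|^2$, which proves the lemma.

The proof of proposition (I) uses the expansion in degrees familiar from exclusion processes~\cite{LandimYau}. Let $\rho$ be the density, $\xi_x=(\eta_x-\rho)/\sqrt{\rho(1-\rho)}$, and $a_xf=E_x(\xi_xf)$, so that $a_x^\dagger a_x=n_x$. Outside $\Lambda$ we set $\xi_x=0$ and $a_x=0$. Products of $k$ distinct $\xi_x$ span the eigenspace $\cN=k$, and we call $k$ the degree. Orient each edge $e=(x,y)$, with boundary edges pointing outward, and define
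\[
q_e=\xi_x-\xi_y,\quad\delta_ef=E_e(q_ef),\quad D=\sum_e\delta_e^\dagger\delta_e.
\]
The form $D(f)=\ip{f}{Df}$ is comparable to $\cE(f)$, and $D\le C\cN$. Since $\delta_e$ lowers the degree by one, $D$ commutes with $\cN$.

On an inner edge let $\mu_e=q_e^2/2$. On a boundary edge let $\mu_e=1/(2\rho)$ if $x$ is occupied and $\mu_e=1/(2-2\rho)$ otherwise. In both cases $E_e\mu_e=1$. The operator $M_e=\mu_e\delta_e$ describes a bias across $e$. The value $M_ef(\eta)$ is a bounded multiple of $\nabla_ef(\eta)$, and a direct computation gives
\begin{equation}
M_e+M_e^\dagger=q_e.\label{eq:MM}
\end{equation}
Write $f=f_0+\xi_xf_x+\xi_yf_y+\xi_x\xi_yf_{xy}$ with coefficients independent of $\eta_x$ and $\eta_y$. Then $\delta_ef=f_x-f_y$ and $a_xf=f_x+\xi_yf_{xy}$. It follows that
\begin{gather}
M_e=a_x-a_y+s_e+t_e,\label{eq:split}\\
s_e=(\mu_e-1)\delta_e,\quad t_e=\delta_e^\dagger a_xa_y,\quad t_e^\dagger=\xi_x\xi_y\delta_e.\nonumber
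\end{gather}
We also obtain a lattice form of the inequality of Ref.~\cite{HO},
\begin{equation}
\bigl|\,\|a_xf\|-\|a_yf\|\,\bigr|\le\|\delta_ef\|.\label{eq:HO}
\end{equation}
Within an orthant $O$ with apex $y$, the effective resistance from $y$ to the outside of $\Lambda$ is $O(1)$ for $d\ge3$ and $O(\log L)$ for $d=2$~\cite{LP}. Since $x\mapsto\|a_xf\|$ vanishes outside $\Lambda$, Eq.~(\ref{eq:HO}) gives
\begin{equation}
\|a_yf\|^2\le C\sum_{e\subset O}\|\delta_ef\|^2.\label{eq:hardy}
\end{equation}
Apply this to $a_xf$ with an orthant that misses $x$, so that $a_x$ commutes with the $\delta_e$ involved. Summing over $x$ yields
\begin{equation}
\sum_{0<|x-y|_\infty\le2}\|a_xa_yf\|^2\le C\ip{f}{\cN Df}.\label{eq:pair}
\end{equation}

We now construct $\Gid$. Let $n$ be the power of two with $3n\le L<6n$. The \emph{nodes} are the sites all of whose coordinates have the form $1+\lfloor jL/n\rfloor$ with $0\le j<n$. They form a grid $I$ with spacings between 3 and 6. The axis-parallel lines through the nodes are the \emph{cables}. To a node $i$ we attach the \emph{dimer} $b_i=(i+{\bf e}_1+{\bf e}_2,\,i+2{\bf e}_1+{\bf e}_2)$. The dimers are disjoint from each other and from the cables. We write $p_i=q_{b_i}$ and $M_i=M_{b_i}$.

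Halve $I$ repeatedly, cycling through the directions. This gives a binary tree of blocks $Q$. A block with $|Q|=2^\ell\ge2$ nodes has level $\ell(Q)=\ell$, halves $Q^\pm$, and Haar function $\psi_Q=|Q|^{-1/2}(1_{Q^+}-1_{Q^-})$. Above the root we add a top block, one level higher, with node set $I$ and $\psi=|I|^{-1/2}$. The $\psi_Q$ form an orthonormal basis on $I$.

Define a flow $J_Q$ by sending the amount $|Q|^{-1/2}$ along a cable from each node of $Q^+$ to its translate in $Q^-$. For the top block, send this amount from every node out of $\Lambda$ in the direction ${\bf e}_1$. Such dyadic flows are familiar from optimal matching~\cite{AKT}. The divergence of $J_Q$ is $\psi_Q$, and $|J_Q(e)|\le C|Q|^{1/d-1/2}$. Blocks of one level have disjoint flows, so
\begin{equation}
\sum_Q\ell(Q)\,|J_Q(e)|\le C.\label{eq:flow}
\end{equation}
Introduce
\begin{gather*}
V_Q=\sum_eJ_Q(e)M_e,\\
h_Q=\sum_i\psi_Q(i)\xi_i,\qquad P_Q=\sum_i\psi_Q(i)p_i.
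\end{gather*}
By Eq.~(\ref{eq:MM}), $V_Q+V_Q^\dagger=h_Q$. Let $\Theta(u)=\min\{1,(2-|u|)_+\}$, and let $K\ge1$ be a large constant. Let $w_Q$ be the minimum of $\Theta\bigl(P_{Q'}/(K\ell(Q'))\bigr)$ over $Q'=Q$ and its ancestors. Let $w_{Q,i}$ be the same quantity with $p_i$ replaced by zero. We set
\begin{equation}
\Gid=\sum_Q\sum_{i\in Q}\psi_Q(i)\,w_{Q,i}\,(p_iV_Q-h_QM_i).\label{eq:Gamma}
\end{equation}

Each term of Eq.~(\ref{eq:Gamma}) annihilates constants. It is antisymmetric, because $w_{Q,i}$ commutes with $V_Q$ and $M_i$, and the bracket plus its adjoint equals $p_ih_Q-h_Qp_i=0$. To bound the entries, note that $|w_{Q,i}-w_Q|\le C|Q|^{-1/2}$. Hence
\[
\Bigl|\sum_i\psi_Q(i)w_{Q,i}p_i\Bigr|\le|P_Q|w_Q+C\le CK\ell(Q),
\]
and the coefficient of $M_e$ on a cable is at most $CK$ by Eq.~(\ref{eq:flow}). The coefficient of $M_i$ is $-\sum_{Q\ni i}w_{Q,i}\psi_Q(i)h_Q$. As $Q$ descends from the top, the partial sums of $\psi_Q(i)h_Q$ are block averages of $\xi$, and $w_{Q,i}\in[0,1]$ is nonincreasing. Summation by parts bounds this coefficient by $\max|\xi|$.

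We first prove Eq.~(\ref{eq:pos}) with every $w_{Q,i}$ replaced by one, that is, for
\[
\Gamma_0=\sum_i(p_iV_i-\xi_iM_i),\qquad V_i=\sum_eJ_i(e)M_e.
\]
Here $J_i=\sum_Q\psi_Q(i)J_Q$ is a unit flow from $i$ to the outside, and $\sum_iJ_i(e)^2=\sum_QJ_Q(e)^2\le C$. By Eq.~(\ref{eq:split}), $V_i=a_i+s_i+t_i$, where $s_i=\sum_eJ_i(e)s_e$ and $t_i=\sum_eJ_i(e)t_e$. With the norm $[v]^2=\ip{v}{(1+\cN)(1+D)v}$, we claim that
\begin{gather}
\sum_i\|V_iv\|^2\le C[v]^2,\label{eq:V1}\\
\Bigl|\sum_i\ip{g_i}{(V_i-a_i)v}\Bigr|^2\le C\,D(v)\sum_i[g_i]^2\label{eq:V2}
\end{gather}
for all functions $v$ and $g_i$.

The operators involved change the degree by at most one, and the forms are additive over degrees. We may thus assume that $v$ has degree $k\ge1$ and that $g_i$ has degrees between $k-1$ and $k+1$. Consider $g=\sum_eJ_i(e)\zeta_e\delta_ev$, where $\zeta_e$ is a bounded function of the sites of $e$ with mean zero. Then $\|g\|^2=\sum_eJ_i(e)\ip{(1-E_e)g}{\zeta_e\delta_ev}$. Since $\sum_e(1-E_e)\le2d\cN$ and $g$ has degree at most $k+1$, the Schwarz inequality gives $\|g\|^2\le Ck\sum_eJ_i(e)^2\|\delta_ev\|^2$. Therefore
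\begin{equation}
\sum_i\bigl(\|s_iv\|^2+\|t_i^\dagger v\|^2\bigr)\le CkD(v).\label{eq:create}
\end{equation}
Next, $\|t_iv\|^2-\|t_i^\dagger v\|^2=\ip{v}{[t_i^\dagger,t_i]v}$. Only edges $e,e'$ with a common site contribute to the commutator. Such a pair contributes at most $C|J_i(e)J_i(e')|\,\|(1-E_e)v\|\,\|(1-E_{e'})v\|$, so the sum over $i$ is at most $Ck\|v\|^2$. Together with $\sum_i\|a_iv\|^2\le k\|v\|^2$, this proves Eq.~(\ref{eq:V1}).

In Eq.~(\ref{eq:V2}), the part with $s_i$ is controlled by Eq.~(\ref{eq:create}). The part with $t_i$ equals $\sum_{e,i}J_i(e)\ip{\delta_eg_i}{a_xa_yv}$. By Eq.~(\ref{eq:pair}) its square is at most $CkD(v)\sum_iD(g_i)$, which proves the claim.

To define $X$, let $\Pi$ be the average over the exchanges of all dimers. It assigns independent fair signs to the nonzero $p_i$. It commutes with $\cN$ and with all operators on the cables. For $\bar f=\Pi f$ we have
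\[
\|f-\bar f\|^2\le D(f),\qquad D(\bar f)\le CD(f).
\]
The first bound holds because $\delta_{b_i}^\dagger\delta_{b_i}$ is one minus the exchange of $b_i$. The second holds because $\delta_e$ commutes with the exchanges of all dimers except the at most two that meet $e$. With $\cN^{-1}=0$ on constants, put
\begin{gather*}
\Phi=\Pi\cN^{-1}(1+D)^{-1}\Pi,\\
A=\sum_ip_ia_i\Phi,\qquad X=A+A^\dagger.
\end{gather*}
Since $\Phi1=0$ and $\Pi p_i=0$, we have $X1=0$. From now on let $f$ have mean zero, and let $u=\Phi f$. Working degree by degree, we find
\begin{equation}
\begin{gathered}
\ip{u}{\cN^2(1+D)u}\le C\|f\|^2,\\
\ip{u}{\cN^2Du}\le CD(f).
\end{gathered}\label{eq:u}
\end{equation}

Let $\zeta_i$ be a bounded function of the dimer $b_i$. The operator $\zeta_ia_i$ changes the degree by at most three and commutes with all but boundedly many $\delta_e$. For $v$ of degree $k$, this gives $\sum_iD(\zeta_ia_iv)\le Ck(\|v\|^2+D(v))$. By Eq.~(\ref{eq:u}),
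\begin{equation}
\sum_i[\zeta_ia_iu]^2\le C\|f\|^2.\label{eq:au}
\end{equation}
For the adjoint, write $A^\dagger f=\Phi\sum_ia_i^\dagger g_i$ with $g_i=\Pi(p_if)$. The Bessel inequality gives $\sum_i\|g_i\|^2\le C\|f-\bar f\|^2$, and $\sum_in_i\le\cN$ gives $\|\cN^{-1/2}\sum_ia_i^\dagger g_i\|^2\le\sum_i\|g_i\|^2$. Hence
\begin{equation}
[A^\dagger f]^2\le C\|f-\bar f\|^2.\label{eq:Adag}
\end{equation}
The terms $p_ia_iu$ of $Af$ have different parities under the dimer exchanges, so they are orthogonal for the form $1+\cN$. Equations (\ref{eq:au}) and (\ref{eq:Adag}) therefore imply Eq.~(\ref{eq:Xnorm}).

By antisymmetry,
\begin{equation}
\begin{split}
\ip{Xf}{\Gamma_0f}={}&\ip{Af}{\Gamma_0\bar f}-\ip{\Gamma_0Af}{f-\bar f}\\
&-\ip{\Gamma_0A^\dagger f}{f}.
\end{split}\label{eq:three}
\end{equation}
Call a term negligible if its modulus is at most $C\|f\|D(f)^{1/2}$. Since $A^\dagger f$ is $\Pi$-invariant, $\Gamma_0A^\dagger f$ is the orthogonal sum $\sum_ip_iV_iA^\dagger f$. The third term of Eq.~(\ref{eq:three}) is thus negligible by Eqs.~(\ref{eq:V1}) and (\ref{eq:Adag}). Since $M_iAf=p_i^2a_iu$ is $\Pi$-invariant,
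\[
(1-\Pi)\Gamma_0Af=\sum_{i\ne i'}p_ip_{i'}V_{i'}a_iu.
\]
Different unordered pairs are orthogonal. The squared norm is at most $C\|f\|^2$ by Eqs.~(\ref{eq:V1}) and (\ref{eq:au}), so the second term is negligible too.

The first term equals $\sum_i\ip{p_i^2a_iu}{V_i\bar f}$. By Eqs.~(\ref{eq:V2}) and (\ref{eq:au}), replacing $V_i$ by $a_i$ makes a negligible error. We may also replace $p_i^2$ by its mean 2. Indeed, the operator $E_{b_i}(p_i^2-2)E_{b_i}$ vanishes, so one of the two arguments in the error carries a factor $1-E_{b_i}$. By Eq.~(\ref{eq:pair}), the components $u_k$ and $\bar f_{k'}$ of degrees $k$ and $k'$ then contribute at most
\[
Ck\bigl(D(u_k)^{1/2}\|\bar f_{k'}\|+\|u_k\|D(\bar f_{k'})^{1/2}\bigr),
\]
and nothing unless $|k-k'|\le2$. The sum is negligible by Eq.~(\ref{eq:u}).

With $\cN_I=\sum_in_i$, what remains is
\[
2\ip{u}{\cN_I\bar f}=2\ip{(1+D)^{-1}\bar f}{\cN^{-1}\cN_I\bar f}.
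\]
Since $0\le\cN^{-1}\cN_I\le1$, dropping $(1+D)^{-1}$ makes a negligible error. Every site is within a bounded distance of a node, so Eq.~(\ref{eq:HO}) gives $\cN\le C(\cN_I+D)$. Hence $\ip{\bar f}{\cN^{-1}\cN_I\bar f}\ge c\|\bar f\|^2-D(\bar f)$. We conclude that
\begin{equation}
\ip{Xf}{\Gamma_0f}\ge c\|f\|^2-CD(f).\label{eq:pos0}
\end{equation}

It remains to restore the cutoffs. Write $w_{Q,i}-1$ as a telescoping sum by including $Q$ and its ancestors in the minimum one at a time. Collecting the increments due to each block $Q'$ gives $\Gid-\Gamma_0=\sum_{Q'}\Gamma_{Q'}$. Each $\Gamma_{Q'}$ is antisymmetric and annihilates constants. It acts only on the nodes and dimers of $Q'$ and on the cable segments used by $Q'$ and its descendants. Let $E_{Q'}$ average over these sites. For blocks of one level these sets are disjoint, and $\Gamma_{Q'}E_{Q'}=E_{Q'}\Gamma_{Q'}=0$.

Call $g$ \emph{affine} if $g=g_0+\sum_ip_ig_i$ with $\Pi$-invariant $g_0$ and $g_i$. The function $Xf$ is affine, and $V_Q$, $M_i$, and $E_{Q'}$ preserve this property. Fix everything except the signs of the $p_i$ in a block $Q'$ of level $\ell$. The maximum of $g^2$ over these signs is at most $1+|Q'|$ times its mean. For large $K$, the increments in $\Gamma_{Q'}$ vanish unless $|P_{Q'}|\ge K\ell/2$. The Hoeffding inequality for this event gives, for affine $g$,
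\[
\|\Gamma_{Q'}g\|\le\varepsilon_\ell\|(1-E_{Q'})g\|,\qquad\varepsilon_\ell=C_1^\ell e^{-c_1K^2\ell^2},
\]
where $C_1$ and $c_1$ depend only on $\rho$ and $d$.

To sum over level $\ell$, write $g=g_0+\sum_{Q''}g_{Q''}$, grouping the terms $p_ig_i$ by the block that contains $i$. The function $\Gamma_{Q'}g_0$ has mean zero over the signs in $Q'$ and depends on no other signs. For $Q'\ne Q''$, the function $\Gamma_{Q'}g_{Q''}$ has mean zero over the signs in each of the two blocks and depends on no others. All these functions are orthogonal, except for the pairs related by $Q'\leftrightarrow Q''$. Since $\sum_{Q'}(1-E_{Q'})\le\cN$, their sum has squared norm at most $2\varepsilon_\ell^2\ip{g}{\cN g}$.

For $\sum_{Q'}\Gamma_{Q'}g_{Q'}$, use the joint eigenspaces of the $E_{Q'}$, which every $\Gamma_{Q'}$ preserves. Where exactly $k$ of the $E_{Q'}$ vanish, the sum has at most $k$ nonzero terms, and its squared norm is at most $\varepsilon_\ell^2k\|g\|^2$. Altogether,
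\[
\|(\Gid-\Gamma_0)Xf\|\le3\sum_{\ell\ge1}\varepsilon_\ell\,\|\cN^{1/2}Xf\|.
\]
The operator $X$ does not depend on $K$. By Eq.~(\ref{eq:Xnorm}), a large $K$ makes the right side at most $c\|f\|/2$, with the $c$ of Eq.~(\ref{eq:pos0}). Antisymmetry then gives Eq.~(\ref{eq:pos}), and proposition (I) is proved.

We turn to proposition (II). The idea is that every interacting gas contains an exactly ideal one, formed by sites with empty surroundings. Let
\[
r=\bigl\lceil(C_0\log(L\tG))^{1/d}\bigr\rceil
\]
with $C_0$ large. We write $\lesssim$ for an inequality up to a factor $Cr^C$, where $C$ does not depend on $C_0$. This absorbs the powers of $\log L$ in (I). The general bound $\log\tG\le CL^{d-1}$~\cite{Martinelli} ensures $r\le L/3$ for large $L$. Cut each axis into $\lfloor L/r\rfloor$ intervals of length between $r$ and $2r$. The resulting \emph{cells} $B$ are the sites of a smaller box $\Lambda'$.

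In each cell, fix an ordered list of $m\ge cr^d$ disjoint cubes of side $2R+1$. A cube is \emph{open} if all its sites other than the center are empty. Let $\nu_B$ be the number of open cubes, and call $B$ \emph{good} if $\nu_B\ge1$. The \emph{active site} of a good cell is the center of its first open cube, and $\sigma_B$ is the occupation of this site. Let $\omega$ be $\eta$ with all active sites emptied.

Changing a center opens or closes no cube, and an active site interacts only with empty sites. Given $\omega$, the $\sigma_B$ are therefore independent, with a common density $\rho\in(0,1)$ that does not depend on $\omega$. For a cell that is not good, let $\sigma_B$ be an independent dummy variable with the same law. The operators of proposition (I) on $\Lambda'$ now act on $\sigma$ at fixed $\omega$. We write $\pi[\cdot]$ for the expectation and put
\begin{gather*}
\tilde f=\pi[f\,|\,\omega],\qquad\chi=\prod_B(1-2^{-\nu_B}),\\
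Y_1=\pi[\chi(f-\tilde f)^2],\qquad Y_2=\pi[(1-\chi)f^2].
\end{gather*}
The weight $\chi$ depends only on $\omega$ and vanishes unless all cells are good. Thus $X'=\chi X$ is a symmetric operator on functions of $\eta$.

Let $U$ denote one cell or two adjacent cells. A particle can be \emph{carried} from $x\in U$ to an empty site $y\in U$ by $O(r)$ exchanges, as in the moving-particle arguments of Ref.~\cite{LuYau}. Along a fixed shortest path, move the last particle to $y$, move the previous one to the vacated site, and so on. Each intermediate configuration differs from the initial one at no more than four sites, so it has comparable weight. Moreover, each elementary transition is used by $\lesssim1$ triples $(\eta,x,y)$. If $\cE_U(f)$ is the sum of $\|\nabla_ef\|^2$ over the edges whose sites in $\Lambda$ lie in $U$, the exchange of $x$ and $y$ thus obeys
\begin{equation}
\|f(\eta^{xy})-f(\eta)\|^2\lesssim\cE_U(f).\label{eq:carry}
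\end{equation}
In a cell at the boundary of $\Lambda$, any site can be flipped by one reservoir move and at most one carry. There the flip difference $\nabla_xf=f(\eta^x)-f(\eta)$ obeys the same bound. Summing over the edges $e'$ of $\Lambda'$ gives
\begin{equation}
\sum_{e'}\pi\bigl[1\{\text{cells of }e'\text{ good}\}(\delta_{e'}f)^2\bigr]\lesssim\cE(f).\label{eq:virt}
\end{equation}

Let $\Gamma_1$ act as $\Gid$ on $\sigma$ when all cells are good, and as zero otherwise. For each unordered pair $\{\eta,\eta'\}$, send the current $\pi(\eta)\Gamma_1(\eta,\eta')$ along the path just described instead of the direct jump. The net current out of every configuration remains zero. We obtain an antisymmetric $\Gamma_2$ with $\Gamma_21=0$ that uses only Kawasaki moves and has entries $\lesssim1$. Hence $\Gamma=\theta\Gamma_2$ is admissible for some $\theta\le1$ with $1/\theta\lesssim1$.

The difference $\Gamma_2-\Gamma_1$ is a sum of loops of length $O(r)$. A loop contributes its current times $\sum_j(g_{j-1}f_j-g_jf_{j-1})$ to $\ip{g}{(\Gamma_2-\Gamma_1)f}$, where $f_j$ and $g_j$ are the successive values on the loop. This sum is unchanged when constants are added to $f$ and $g$, so it is controlled by their differences along the path. We obtain a sector condition of the kind used in Ref.~\cite{Varadhan}. Including $S$, it reads
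\begin{equation}
|\ip{g}{(W-\theta\Gamma_1)f}|\lesssim\cE(g)^{1/2}\cE(f)^{1/2}.\label{eq:sector}
\end{equation}

We shall prove the three estimates
\begin{align}
Y_2&\lesssim\cE(f)+L^d2^{-cm}\|f\|^2,\label{eq:e1}\\
\Var f&\lesssim\tG\,(\cE(f)+Y_1+Y_2),\label{eq:e2}\\
\cE(\chi Xf)&\lesssim\cE(f)+Y_1+Y_2.\label{eq:e3}
\end{align}
The last two use the pointwise bound
\begin{equation}
\sum_x(\nabla_x\chi)^2+\sum_e(\nabla_e\chi)^2\lesssim1-\chi.\label{eq:chi}
\end{equation}
To verify it, toss an independent coin in each cell, with probability $2^{-\nu_B}$ of heads. Then $1-\chi$ is the probability of at least one head. A flip or exchange in $U$ changes each $\nu_B$ by at most two. It therefore changes $\chi$ by at most $C$ times the probability that heads occur in $U$ and nowhere else. Each outcome is counted for boundedly many $U$, and Eq.~(\ref{eq:chi}) follows.

For Eq.~(\ref{eq:e1}), order the cells lexicographically. Put $\vartheta_B=\prod_{B'<B}(1-2^{-\nu_{B'}})$ and $\alpha_B=2^{-\nu_B}\vartheta_B$, so that $\sum_B\alpha_B=1-\chi$. We first show that
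\begin{equation}
\sum_B\sum_{x\in B}\pi[\alpha_B(\nabla_xf)^2]\lesssim\cE(f).\label{eq:first}
\end{equation}
Cells at the boundary have already been treated. For any other cell let $B'=B-{\bf e}_1$. Where $\alpha_B>0$, all cells with first coordinate smaller than that of $B$ are good. We can then flip $x$ by exchanging it with the active site of $B'$, flipping $\sigma_{B'}$ before or afterward as needed. These moves change $\alpha_B$ by at most a factor of two. Thus
\[
\pi[\alpha_B(\nabla_xf)^2]\lesssim\cE_{B\cup B'}(f)+\pi[\alpha_B(a_{B'}f)^2].
\]
At fixed $\omega$, apply Eq.~(\ref{eq:hardy}) in an orthant with apex $B'$ that points toward smaller first coordinates. It contains only good cells. Since $\sum_B\alpha_B\le1$, Eq.~(\ref{eq:virt}) gives Eq.~(\ref{eq:first}).

Now fix $B$ and define
\begin{align*}
F_j&=\pi[\vartheta_B1\{\nu_B=j\}f^2],\\
G_j&=\sum_{x\in B}\pi[\vartheta_B1\{\nu_B=j\}(\nabla_xf)^2].
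\end{align*}
A configuration with $\nu_B=j$ has $m-j$ closed cubes, each of which can be opened by boundedly many flips. A configuration with $\nu_B=j+1$ arises in at most $C(j+1)$ such ways, from configurations of comparable weight. Averaging over the closed cube gives
\[
F_j\le C\,\frac{j+1}{m-j}\,F_{j+1}+CG_j.
\]
The coefficient of $F_{j+1}$ is at most $1/4$ for $j\le cm$. Multiply by $2^{-j}$ and sum over these $j$. The remaining terms of $\sum_j2^{-j}F_j$ total at most $2^{-cm}\|f\|^2$, so
\[
\pi[\alpha_Bf^2]=\sum_j2^{-j}F_j\le C\sum_j2^{-j}G_j+C2^{-cm}\|f\|^2.
\]
Summing over $B$ and using Eq.~(\ref{eq:first}) proves Eq.~(\ref{eq:e1}).

For Eq.~(\ref{eq:e2}), note that $\|f-\chi\tilde f\|^2\le2Y_1+2Y_2$. The Poincar\'e inequality of the Glauber dynamics gives $\Var(\chi\tilde f)\le C\tG\sum_x\|\nabla_x(\chi\tilde f)\|^2$. By Eq.~(\ref{eq:chi}), the terms in which the difference falls on $\chi$ total $\lesssim\pi[(1-\chi)\tilde f^2]\le Y_2$. For $x\in B$, the other term is at most $\min\{\chi(\eta),\chi(\eta^x)\}|\nabla_x\tilde f|$. This minimum vanishes unless $B$ is good in both $\eta$ and $\eta^x$. It is bounded by $\chi_B$, the product $\chi$ with the factor of $B$ omitted.

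When $B$ is good in both, the flip of $x$ consists of one flip of an active site and at most two carries within $B$. To see this, assume by symmetry that $\eta_x=0$, and let $y$ be the active site in $\eta$. The case $x=y$ is trivial. If $y$ is empty, fill it and carry the particle to $x$. If $y$ is occupied, choose an empty site $x'\in B$ outside the cube of $y$. Such a site exists, because either $x$ is outside that cube or another cube is open in $\eta^x$. Carry the particle from $y$ to $x'$, refill $y$, which is still active, and carry the particle from $x'$ to $x$.

Let $f_B$ be the average of $f$ over all $\sigma_{B'}$ with $B'\ne B$, so that $\tilde f=f_B-n_Bf_B$. Moves within $B$ leave $\chi_B$ unchanged. By the decomposition just given, the remaining terms with $x\in B$ total
\[
\lesssim\cE_B(f_B)+\|\chi_Bn_Bf_B\|^2.
\]
The Jensen inequality gives $\cE_B(f_B)\le\cE_B(f)$. The function $n_Bf_B$ vanishes unless $B$ is good, and then $\chi_B\le2\chi$. At fixed $\omega$, the $n_Bf_B$ are mutually orthogonal components of $f-\tilde f$. The sum over $B$ is therefore $\lesssim\cE(f)+Y_1$, which proves Eq.~(\ref{eq:e2}).

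For Eq.~(\ref{eq:e3}), use $|\nabla_e(\chi Xf)|\le|\nabla_e\chi||Xf|+|\nabla_eXf|$. Here $U$ consists of the cells that meet $e$, and we extend the move by setting any dummy variable in $U$ to zero afterward. Then $\nabla_e$ is a bounded operator that acts only on the variables $\omega$ and $\sigma$ in $U$. By Eqs.~(\ref{eq:Xnorm}) and (\ref{eq:chi}), the first terms contribute $\lesssim\|f-\tilde f\|^2\le Y_1+Y_2$.

For the second terms, let $E_U$ average over $\sigma$ in $U$, and put $N_U=1-E_U$. Write $E_UXE_U=X_UE_U$, where $X_U$ acts only on the $\sigma_B$ outside $U$. Then
\[
Xf=X_Uf-X_UN_Uf+E_UXN_Uf+N_UXf,
\]
and $X_U$ commutes with $\nabla_e$. The adjoint of Eq.~(\ref{eq:Xnorm}) gives $\|Xv\|\lesssim\|(1+\cN)^{-1/2}v\|$. The same bound holds for $X_U$, because $U$ contributes at most two to $\cN$. Hence
\[
\begin{split}
\|\nabla_eXf\|\lesssim{}&\|\nabla_ef\|+\|N_UXf\|\\
&+\|N_U(1+\cN)^{-1/2}f\|.
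\end{split}
\]
Since $\sum_UN_U\le C\cN$, the squares sum to $\lesssim\cE(f)+\|f-\tilde f\|^2$ by Eq.~(\ref{eq:Xnorm}). This proves Eq.~(\ref{eq:e3}).

We now combine the estimates, for $f$ of mean zero. Choose $C_0$ so large that $\tG L^d2^{-cm}\le2^{-cm/2}$. For large $L$ this is smaller than any given inverse power of $r$, so the last term of Eq.~(\ref{eq:e1}) can be absorbed in Eq.~(\ref{eq:e2}). With $Y=\cE(f)+Y_1$, we obtain
\[
\|f\|^2\lesssim\tG Y,\qquad Y_2\lesssim Y,\qquad\cE(X'f)\lesssim Y.
\]
Apply Eq.~(\ref{eq:pos}) at each $\omega$ and average with the weight $\chi$. By Eq.~(\ref{eq:virt}), $\ip{X'f}{\Gamma_1f}\ge r^{-C}Y-r^C\cE(f)$. By Eq.~(\ref{eq:sector}), replacing $\theta\Gamma_1$ by $W$ makes an error $\lesssim Y^{1/2}\cE(f)^{1/2}$. With a larger $C$ we get
\[
\ip{X'f}{Wf}\ge r^{-C}Y-r^C\cE(f).
\]
This proves proposition (II), and the lemma gives part (a) of the theorem. For part (b), take $\Gamma=\theta\Gid$ with a small constant $\theta$, and $X'=X$. Since $D\le C\cN$, we have $|\ip{Xf}{Sf}|\le C\|f\|\cE(f)^{1/2}$. Equation (\ref{eq:pos}) then gives Eq.~(\ref{eq:lyap}) with constant $\kappa$ and $T$.

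Part (c) follows by testing the singular values of $W$~\cite{Chatterjee,EL}. Let $\phi_k$ be the normalized Dirichlet eigenfunctions of minus the lattice Laplacian on $\Lambda$, with eigenvalues $\gamma_1\le\gamma_2\le\cdots$. Put $u_k=\sum_x\phi_k(x)\eta_x$. Some sublattice of spacing $R+1$ carries a fixed fraction of $\sum_x\phi_k(x)^2$, and its sites are conditionally independent with nondegenerate laws. Hence $\Var u_k\ge c$. Since $\cE(u_1)\le C\gamma_1\le CL^{-2}$, we get $\tau(S)\ge cL^2$.

For any admissible $\Gamma$, the identity $u_k-\pi[u_k]=-\int_0^\infty e^{tW}Wu_k\,dt$ gives $\|Wu_k\|\ge c/\tau(W)$. On the other hand, $Wu_k=\sum_{e=(x,y)}j_e(\eta)[\phi_k(y)-\phi_k(x)]$, where the particle currents $j_e$ are bounded. The gradients of the $\phi_k/\sqrt{\gamma_k}$ are orthonormal, so $\sum_k\|Wu_k\|^2/\gamma_k\le CL^d$. Thus
\[
\tau(W)^2\ge\frac{c}{L^d}\sum_k\frac1{\gamma_k}.
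\]
The right side has order $L$ for $d=1$ and $\log L$ for $d=2$. The theorem is proved.

As an example, consider the nearest-neighbor Ising ferromagnet with $d\ge2$. Above the critical temperature, $\tG$ is bounded uniformly in $L$, the field, and the boundary condition~\cite{DSS,BD}. Equation (\ref{eq:main}) then reduces the relaxation time from at least $cL^2$ to at most $(\log L)^C$, so $z=0$ in the whole high-temperature phase. At the critical point in $d=2$, $\tG$ is at most polynomial in $L$~\cite{LS}. The exponent of the irreversible Kawasaki dynamics is therefore at most the Glauber exponent. The latter is numerically about $2.17$~\cite{NB}, whereas the accepted Kawasaki value is $15/4$~\cite{HH}. These two values are quoted for orientation only; what we have proved is the comparison with $\tG$.

In summary, the violation of DBC alone can make a conservative dynamics as fast as a nonconservative one, up to logarithmic factors. For the ideal gas with $d\ge3$, the second eigenvalue moves from order $-L^{-2}$ to ${\rm Re}\,\lambda_2^W\le-c$. This realizes the shift of order unity suggested in Ref.~\cite{IO}, under the constraint of nonnegative rates. The order is optimal, because each occupation changes at a bounded rate. Part (c) shows that the suggestion fails for $d\le2$. There is no conflict with the square-root limit of Ref.~\cite{CLP}, which counts single moves: we reduce their number from $L^{d+2}$ to about $L^d$.

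The long-range dependence of the rates cannot be avoided. If the rates of the ideal gas have range $R'$, currents farther apart than $CR'$ are independent. Then $\|Wu_1\|^2\le C(R')^d\gamma_1$, and $\tau(W)\ge cL/(R')^{d/2}$. This dependence is nevertheless inexpensive. The weight $w_{Q,i}$ depends on $i$ only through $p_i$ and the half of $Q$ that contains $i$. Each entry of Eq.~(\ref{eq:Gamma}) is thus an explicit function of $O(\log L)$ block counts, and one move changes only $O(\log L)$ counts.

Our theorem concerns the relaxation time, and hence all equilibrium time correlations. It does not give a short worst-case mixing time, since a macroscopic excess of particles needs a time of order $L$ to leave through the boundary. We have not treated a closed system with fixed particle number, nor optimized the power of the logarithm. It also remains open whether an admissible $\Gamma$ can beat $\tG$ itself at a critical point.

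\end{document}
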